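# Exactness of Sparsity Penalties under Orthogonality Constraints: A Threshold at Two Columns and a Cubic Excess

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality constraint $\|X\|_0\le k$ is often replaced by the difference-of-convex (DC) penalty $\rho(\|X\|_1-\|X\|_{[k]})$, in the expectation that a large $\rho$ yields $k$-sparse solutions. This is known to hold on the sphere. We determine what happens under orthogonality constraints with $r$ columns. The penalty is exact for all smooth objectives if and only if $r\le2$. For general $r$, the worst-case number of nonzeros in a solution is $k+\Theta(r^3)$. The upper bound holds at every local minimizer once $\rho$ exceeds an explicit threshold that involves neither $k$ nor the number of rows, and it comes from a finite pruning algorithm. The lower bound is attained by the global minimizer of one sparse PCA instance, for all large $\rho$. A concave correction of the penalty reduces the excess to $\binom r2$, and no comparable penalty can reduce it below $\binom{r-1}2$. For $r\ge12$, exactness fails on an open set of covariance matrices.

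**Keywords:** Orthogonality Constraints; Exact Penalty; DC Programming; Cardinality Constraints; Sparse PCA

## 1 Introduction

Let $\mathcal M\triangleq\{X\in\mathbb R^{n\times r}:X^{\mathsf T}X=I_r\}$. We compare the cardinality-constrained problem

$$f^\star\triangleq\min_{X\in\mathcal M}f(X)\quad\text{s.t.}\quad\|X\|_0\le k\tag{1}$$

with its penalized form

$$\min_{X\in\mathcal M}f(X)+\rho\,\phi_0(X),\qquad\phi_0(X)\triangleq\|X\|_1-\|X\|_{[k]}.\tag{2}$$

Here $\|X\|_0$ counts nonzero entries, and $\|X\|_{[k]}$ sums the $k$ largest magnitudes. The penalty is *exact* if the two problems have the same global minimizers for all large $\rho$. We call $\|X\|_0-k$ the *excess* of $X$.

Our standing assumptions are as follows. ($\mathbb A$-i) $\nabla f$ is $L_f$-Lipschitz on the convex hull of $\mathcal M$. ($\mathbb A$-ii) $\|\nabla f\|_{\mathsf F}\le C_f$ on $\mathcal M$. ($\mathbb A$-iii) $r\le k\le nr$. We write $K\triangleq L_f+C_f$.

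Problem (2) is the model to which Yuan (2024) applies OADMM, an ADMM for nonsmooth DC objectives on $\mathcal M$. That work motivates the model by the informal statement that a large $\rho$ leads to a $k$-sparse solution.

### 1.1 Related Work

▶ **Exact Penalties for Cardinality Constraints.** Gotoh et al. (2018) established exactness of $\phi_0$ in Euclidean settings; see also Bertsimas et al. (2017) and Yagishita & Gotoh (2022). Pan et al. (2026) allow nonlinear constraints under pseudonormality conditions. The closest work is Jiang et al. (2025). They prove exactness on the sphere when $\rho$ exceeds $n/k$ times a Lipschitz constant of $f$, prove an analogue for the capped-$\ell_1$ penalty, and leave other manifolds as an open question. Xu et al. (2026) prove exactness for the manifold arising in K-means, with $k=n$.

▶ **Geometry of Sparse Orthonormal Matrices.** Error bounds under sign constraints appear in Jiang et al. (2023) and Chen et al. (2025). Chen & Huang (2026) show that sparsity patterns can fail to meet $\mathcal M$ transversally. Hall & Severini (2013) show that zero patterns can force algebraic conditions on the entries of unitary matrices. Our sparse PCA instance uses this principle, together with a point–line construction in the classical style of von Staudt.

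▶ **Purification.** Moving inside a feasible set until a coordinate or eigenvalue vanishes is the idea behind Carathéodory's theorem, the rank bounds of Barvinok (1995) and Pataki (1998), and the support bounds for concave penalties of Ge et al. (2011). Our algorithm follows this scheme. It needs curved moves because $\mathcal M$ contains no line segments and $f$ is not concave.

**Contributions.** We answer the question of Jiang et al. (2025) for the Stiefel manifold; see Table 1. (***i***) We prove that every local minimizer of (2) has excess at most $2r^3$, with no constraint qualification. (***ii***) We show that the order $r^3$ is attained in sparse PCA, although $\mathcal M$ has only $r(r+1)/2$ defining equations. (***iii***) We prove that exactness for all smooth objectives holds precisely when $r\le2$. (***iv***) We determine the smallest excess achievable by any comparable penalty, up to an additive $r-1$.

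**Table 1:** Sparsity guarantees for large $\rho$.

| Reference | Setting | Penalty | Worst-case excess |
|---|---|---|---|
| Gotoh et al. (2018) | Euclidean | $\phi_0$ | $0$ |
| Jiang et al. (2025) | $r=1$ | $\phi_0$ | $0$ |
| Yuan (2024) | any $r$ | $\phi_0$ | not analyzed |
| Theorem 5.1 | $r\le2$ | $\phi_0$ | $0$ |
| Theorems 4.2 and 6.1 | $r\ge12$ | $\phi_0$ | between $\lfloor r/4-2\rfloor^3$ and $2r^3$ |
| Theorems 4.4 and 5.2 | $r\ge3$ | best comparable penalty | between $\binom{r-1}2$ and $\binom r2$ |

## 2 Technical Preliminaries

**Notations.** The columns of $X$ are $x_1,\dots,x_r$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a set $S$ of positions, $X_S$ is $X$ with all other entries set to zero, and $\mathbb R^S$ is the space of matrices supported on $S$. A *head* of $X$ is a set of $k$ positions of largest magnitude. The remaining entries form the *tail*.

For $\gamma\ge0$, let $\psi_\gamma(t)\triangleq\int_0^{|t|}\max(1-\gamma s,0)\,ds$ be the minimax concave penalty (Zhang, 2010). Define

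$$\phi_\gamma(X)\triangleq\min_{|S|=k}\sum_{(i,j)\notin S}\psi_\gamma(X_{ij}),\qquad F_\gamma\triangleq f+\rho\phi_\gamma .$$

The case $\gamma=0$ is (2). Let $F_{\gamma,S}$ denote the same objective with $S$ fixed. Then $F_\gamma\le F_{\gamma,S}$, with equality at $X$ when $S$ is a head of $X$.

A continuous penalty $p$ is *comparable* to $\phi_0$ if $c_1\phi_0\le p\le c_2\phi_0$ on $\mathcal M$ for some $c_1,c_2>0$. By concavity, $\phi_\gamma$ is comparable, with $c_1=\psi_\gamma(1)$ and $c_2=1$.

Each $F_\gamma$ has the form $f-g+h$ treated by OADMM, with $h=\rho\|\cdot\|_1$ and $g=h-\rho\phi_\gamma$. Since $|t|-\psi_\gamma(t)$ is convex, $g$ is a maximum of convex $\rho\sqrt{nr}$-Lipschitz functions. We use the criticality measure of Yuan (2024):

$$\mathrm{Crit}(X,Y,Z)\triangleq\|X-Y\|+\mathrm{dist}(Z,\partial h(Y))+\mathrm{dist}\big(0,\mathrm{Proj}_{\mathrm T_X\mathcal M}(\nabla f(X)-\partial g(X)+Z)\big).$$

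For a tangent vector $V$, the polar retraction $\mathrm{Retr}_X(V)\triangleq(X+V)(I+V^{\mathsf T}V)^{-1/2}$ is the projection of $X+V$ onto the spectral unit ball. Hence

$$\|\mathrm{Retr}_X(V)-X\|\le\|V\|,\qquad\|\mathrm{Retr}_X(V)-X-V\|\le\tfrac12\|V\|^2.\tag{3}$$

**Remark 2.1.** On the sphere, all critical points of (2) are $k$-sparse for large $\rho$ (Jiang et al., 2025). For $r=2$, criticality gives no bound on the excess. Take $f=0$ and $n>2k$. Let $x_1$ be constant on $k$ rows and $x_2$ constant on the other $n-k$ rows. Then $\mathrm{Crit}(X,X,\rho\,\mathrm{sign}X)=0$ for every $\rho$, while $\|X\|_0=n$.

## 3 The Proposed OPRUNE Algorithm

Let $R_{jl}\triangleq\{i:X_{ij}X_{il}\ne0\}$, where $l=j$ is allowed. Given $S$, a nonzero entry $(i,j)\notin S$ is *removable* if $|R_{jl}|>2r$ for every $l$ with $X_{il}\ne0$.

---

**Algorithm 1: OPRUNE.** Given $X\in\mathcal M$ and $\gamma\in\{0,1\}$, fix a head $S$ of $X$ and repeat S1–S3.

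**S1) Choose a direction and a path.**

*If $\gamma=0$:* Stop if no entry is removable. Otherwise pick a removable $(i,j)$, and set $\sigma=\mathrm{sign}X_{ij}$ and $a_l=\sigma X_{il}$. For each $l$ with $a_l\ne0$, choose a unit vector $v_l$ supported on $R_{jl}\setminus\{i\}$, such that these vectors are mutually orthogonal and $X^{\mathsf T}v_l=0$. Set

$$V=\sqrt{2a_j}\,v_je_j^{\mathsf T}+\sum_{l\ne j,\ a_l\neq0}\sqrt{|a_l|}\,v_l\big(e_j+\mathrm{sign}(a_l)e_l\big)^{\mathsf T}.$$

Let $X(s)$ be $Y(s)\triangleq X+sV-s^2\sigma e_ie_j^{\mathsf T}$ with its columns normalized.

*If $\gamma=1$:* Stop if each column has at most $r$ nonzeros outside $S$. Otherwise pick a column $j$ with more, and a unit vector $v$ supported on these nonzeros with $X^{\mathsf T}v=0$. Set $V=ve_j^{\mathsf T}$ and $X(s)=X+sV-(1-\sqrt{1-s^2})\,x_je_j^{\mathsf T}$.

**S2) Orient the path.** Replace $V$ by $-V$ if necessary, so that $\langle\nabla f(X)+\rho\,\mathrm{sign}(X_{S^c}),V\rangle\le0$.

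**S3) Move.** Set $X\leftarrow X(s^*)$, where $s^*$ is the first $s>0$ at which a nonzero entry vanishes.

---

We make two remarks. (***i***) Each $v_l$ exists, because it must satisfy at most $2r-1$ linear conditions in at least $2r$ unknowns. (***ii***) For $\gamma=0$, shrinking a tail entry by $s^2$ disturbs orthogonality by $O(s^2)$. The term $s^2V^{\mathsf T}V$ repairs this exactly. Since both signs of $V$ do so, the repair has no first-order cost.

## 4 Sparsity of the Solutions

**Lemma 4.1.** (Proof in Appendix A.1) *Let $\rho>3\sqrt rK$. In each iteration of Algorithm 1, $s^*$ exists and is at most $1$. For $0<s\le s^*$ we have $X(s)\in\mathcal M$, $\mathrm{supp}\,X(s)\subseteq\mathrm{supp}\,X$, and $F_{\gamma,S}(X(s))<F_{\gamma,S}(X)$.*

**Theorem 4.2.** (Proof in Appendix A.2) *Let $\rho>3\sqrt rK$ and $\gamma\in\{0,1\}$. Put $E_0\triangleq2r^3$ and $E_1\triangleq r^2$.*

**(a)** *From any $X\in\mathcal M$, Algorithm 1 stops within $nr$ iterations. Its output $X'\in\mathcal M$ satisfies $F_\gamma(X')\le F_\gamma(X)$ and $\|X'\|_0\le k+E_\gamma$.*

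**(b)** *Every local minimizer of $F_\gamma$ on $\mathcal M$ has at most $k+E_\gamma$ nonzeros. Every global minimizer also satisfies $f(X)\le f^\star$.*

Pruning can therefore be inserted into a descent method. We use the tangent proximal step of Chen et al. (2020), in the DC form of Jiang et al. (2025). With $\ell\triangleq K+2\rho\sqrt{nr}$ and $\Xi^t\in\partial g(X^t)$, set

$$V^t=\arg\min_{V\in\mathrm T_{X^t}\mathcal M}\ \langle\nabla f(X^t)-\Xi^t,V\rangle+\tfrac\ell2\|V\|^2+h(X^t+V),\qquad X^{t+1}=\mathrm{OPRUNE}(\mathrm{Retr}_{X^t}(V^t)).$$

**Corollary 4.3.** (Proof in Appendix A.3) *Under the conditions of Theorem 4.2, $O(\epsilon^{-2})$ iterations produce an $X\in\mathcal M$ with $\|X\|_0\le k+E_\gamma$ and $\mathrm{Crit}(X,Y,Z)\le\epsilon$ for some $Y,Z$.*

Thus a single matrix is orthonormal, sparse and nearly critical. Each iteration requires one convex subproblem. Stronger concavity lowers the excess further.

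**Theorem 4.4.** (Proof in Appendix A.4) *Let $\gamma>\sqrt{nr}$. For all large $\rho$, every global minimizer of $F_\gamma$ on $\mathcal M$ has at most $k+\binom r2$ nonzeros.*

## 5 The Threshold for Exactness

**Theorem 5.1.** (Proof in Appendix B.1) *Let $r\le2$ and $\rho>9K$. Every local minimizer of (2) is $k$-sparse. Consequently, (1) and (2) have the same global minimizers.*

**Theorem 5.2.** (Proof in Appendix B.2) *Let $r\ge3$, $n=2r$ and $k=4r-2$. There is a polynomial $f$ such that the following hold for every penalty $p$ comparable to $\phi_0$.*

**(a)** *For every $\rho>0$, $\min_{\mathcal M}(f+\rho p)<f^\star$.*

**(b)** *For every $\rho\ge1/c_1$, every global minimizer of $f+\rho p$ on $\mathcal M$ has at least $k+\binom{r-1}2$ nonzeros.*

**Remark 5.3.** The mechanism is the familiar fill-in caused by a dense row in a sparse factorization. The objective rewards that row at order $t^6$, while the penalty charges for its fill-in only at order $t^8$.

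## 6 Application to Sparse PCA

On $\mathcal M$, the PCA reconstruction loss equals $-\mathrm{tr}(X^{\mathsf T}CX)$ up to a constant, where $C$ is a scaled covariance matrix. Up to another constant, it equals

$$f_C(X)\triangleq\tfrac12\|XX^{\mathsf T}-C\|^2.$$

**Theorem 6.1.** (Proof in Appendix C) *Let $r\ge12$ and $q\triangleq\lfloor r/4\rfloor-2$. There exist $n,k=O(r^3)$, a positive definite matrix $C_0$, and a neighborhood $\mathcal C$ of $C_0$ among symmetric matrices, with the following properties.*

**(a)** *For $f=f_{C_0}$ and all large $\rho$, the global minimizer of (2) is unique up to signed column permutations. It has exactly $k+q^3$ nonzeros.*

**(b)** *Let $f=f_C$ with $C\in\mathcal C$, and let $\gamma\ge0$. Then $\min_{\mathcal M}F_\gamma<f^\star$ for every $\rho>0$. For all large $\rho$, every global minimizer of $F_\gamma$ has at least $k+q^2$ nonzeros.*

**(c)** *There is a $\lambda>0$ such that, for all $C\in\mathcal C$ and $\upsilon>0$,*

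$$\min_{X\in\mathcal M}\Big\{f_C(X)+\lambda\sum_{i,j}\min(\upsilon|X_{ij}|,1)\Big\}<\min_{X\in\mathcal M}\big\{f_C(X)+\lambda\|X\|_0\big\}.$$

**Remark 6.2.** (***i***) By (a), no pruning procedure that never increases $F_0$ can improve the order in Theorem 4.2. (***ii***) By (b), perturbing the data does not restore exactness. (***iii***) By (c), the capped-$\ell_1$ equivalence of Jiang et al. (2025) also fails on $\mathcal M$.

## 7 Conclusions

Under orthogonality constraints, the largest-$k$ penalty is exact for at most two columns. In general its worst-case excess is $\Theta(r^3)$, and a concave correction attains the optimal excess $(\frac12+o(1))r^2$. We have not determined the leading constant in the cubic bound, or the smallest $r$ for which exactness fails on an open set of sparse PCA data.

# Appendix

Appendices A, B and C prove the results of Sections 4, 5 and 6, respectively. Throughout, $G\triangleq\nabla f(X)$.

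## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

In both cases $V$ is supported on $\mathrm{supp}\,X$, so the support never grows.

**Case $\gamma=0$.** We have $X^{\mathsf T}V=0$ and $e_i^{\mathsf T}V=0$. Since the $v_l$ are orthonormal,

$$V^{\mathsf T}V=ae_j^{\mathsf T}+e_ja^{\mathsf T}+D,\qquad D\triangleq\sum_{l\ne j}|a_l|(e_je_j^{\mathsf T}+e_le_l^{\mathsf T}).$$

Also $\sigma X^{\mathsf T}e_i=a$. Therefore

$$Y(s)^{\mathsf T}Y(s)=I+s^2D+s^4e_je_j^{\mathsf T}.$$

The columns of $Y(s)$ are thus orthogonal and have norm at least $1$. Hence $X(s)\in\mathcal M$, and normalization increases no entry in magnitude. Entry $(i,j)$ vanishes at $s^2=|X_{ij}|$, so $s^*\le1$.

Rows of $X$ have norm at most $1$, so $\mathrm{tr}\,D\le\|V\|^2=2\|a\|_1\le2\sqrt r$. Normalization is here the projection onto a product of unit balls. For $s\le1$ we obtain

$$\|X(s)-X\|^2\le\|Y(s)-X\|^2\le3\sqrt r\,s^2,\qquad\|X(s)-Y(s)\|\le\tfrac12(s^2\,\mathrm{tr}\,D+s^4)\le\tfrac32\sqrt r\,s^2.$$

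Smoothness of $f$ then gives

$$f(X(s))\le f(X)+s\langle G,V\rangle+3\sqrt rKs^2.$$

No entry changes sign before $s^*$, so

$$\|X(s)_{S^c}\|_1\le\|Y(s)_{S^c}\|_1=\|X_{S^c}\|_1+s\langle\mathrm{sign}(X_{S^c}),V\rangle-s^2.$$

By S2, $F_{0,S}(X(s))\le F_{0,S}(X)-(\rho-3\sqrt rK)s^2$.

**Case $\gamma=1$.** Put $c=\sqrt{1-s^2}$, so that $s^2/2\le1-c\le s^2$. Column $j$ becomes $cx_j+sv$, and hence $X(s)\in\mathcal M$. Since $\langle v,x_j\rangle=0$, some entry of $v$ has sign opposite to that of $x_j$. Thus $s^*<1$.

Let $u$ be the part of $x_j$ outside $S$. Then $\langle u,v\rangle=0$ and $\|u\|_1\ge\|u\|^2$. The penalty sum changes by

$$s\langle\mathrm{sign}\,u,v\rangle-(1-c)\|u\|_1-\tfrac{s^2}2(1-\|u\|^2)\le s\langle\mathrm{sign}\,u,v\rangle-\tfrac{s^2}2 .$$

The function $f$ changes by at most $s\langle G,V\rangle+K(1-c)$. By S2, $F_{1,S}$ decreases by at least $(\rho/2-K)s^2>0$. ∎

### A.2 Proof of Theorem 4.2

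**Part (a).** Each iteration removes a nonzero, so there are at most $nr$ iterations. Lemma 4.1 gives $F_\gamma(X')\le F_{\gamma,S}(X')\le F_{\gamma,S}(X)=F_\gamma(X)$.

For $\gamma=0$, the stopping rule says that each nonzero $(i,j)\notin S$ has $i\in R_{jl}$ for some $l$ with $|R_{jl}|\le2r$. Each column therefore has at most $2r^2$ nonzeros outside $S$. For $\gamma=1$, it has at most $r$.

**Part (b).** If the excess is larger than $E_\gamma$, the algorithm does not stop at $X$. Then $F_\gamma(X(s))<F_\gamma(X)$ for all small $s>0$, so $X$ is not a local minimizer. A global minimizer satisfies $f(X)\le F_\gamma(X)\le f^\star$. ∎

### A.3 Proof of Corollary 4.3

Let $Q$ be the objective of the subproblem. By (3), the convexity of $g$, and the strong convexity of $Q$,

$$F_\gamma(X^{t+1})\le F_\gamma(\mathrm{Retr}_{X^t}(V^t))\le F_\gamma(X^t)+Q(V^t)-Q(0)\le F_\gamma(X^t)-\tfrac\ell2\|V^t\|^2 .$$

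Hence $\min_{1\le t\le T}\|V^t\|=O(T^{-1/2})$. Optimality of $V^t$ gives $Z\in\partial h(X^t+V^t)$ with $\mathrm{Proj}_{\mathrm T_{X^t}\mathcal M}(\nabla f(X^t)-\Xi^t+Z)=-\ell V^t$. Thus $\mathrm{Crit}(X^t,X^t+V^t,Z)\le(1+\ell)\|V^t\|$. Every $X^t$ with $t\ge1$ is an output of Algorithm 1. ∎

### A.4 Proof of Theorem 4.4

Let $X$ be a global minimizer with head $S$. Since $\rho\phi_\gamma(X)\le f^\star-\min_{\mathcal M}f$, we have $\tau\triangleq\|X_{S^c}\|=O(1/\rho)$. In particular, $\tau<1/\gamma$ for large $\rho$.

Suppose the tail has more than $\binom r2$ nonzeros. Then some $V$ with $\|V\|=1$, supported on them, makes $D\triangleq\frac12(X^{\mathsf T}V+V^{\mathsf T}X)$ diagonal. We have $|D_{jj}|\le\tau\|v_j\|$. The matrix $V'\triangleq V-XD$ is therefore tangent, is supported on $\mathrm{supp}\,X$, and satisfies $\|V'-V\|\le\tau$.

Near each nonzero tail entry, $\psi_\gamma$ is quadratic with second derivative $-\gamma$. By (3), for small $s$,

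$$\tfrac12\sum_\pm F_{\gamma,S}(\mathrm{Retr}_X(\pm sV'))-F_\gamma(X)\le\tfrac{s^2}2\big[(K+\rho\sqrt{nr})(1+\tau)^2-\rho\gamma(1-\tau)^2\big].$$

The bracket is negative for large $\rho$, which contradicts minimality. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $X$ be a local minimizer with head $S$ and support $T$. Suppose that $Z\triangleq\mathrm{sign}(X_{S^c})\ne0$. Then $X$ locally minimizes $\langle G+\rho Z,Y\rangle+\frac{L_f}2\|Y-X\|^2$ over $Y\in\mathcal M\cap\mathbb R^T$.

Let $R\triangleq R_{12}$, with $R=\emptyset$ if $r=1$. If $R=\emptyset$, only the norm constraints are present on $\mathbb R^T$. Otherwise, the three constraint gradients on $\mathbb R^T$ are nonzero and mutually orthogonal. In either case, the first- and second-order necessary conditions give a symmetric $\Lambda$ such that, with $H\triangleq L_fI-\Lambda$,

$$(G+\rho Z-X\Lambda)_T=0,\qquad\langle VH,V\rangle\ge0\quad\text{for all tangent }V\in\mathbb R^T.\tag{4}$$

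We take $\Lambda$ diagonal if $R=\emptyset$. The first equation gives $\Lambda_{jj}=\langle x_j,(G+\rho Z)e_j\rangle\ge-C_f$, so $H_{jj}\le K$.

It suffices to prove $|\Lambda_{12}|\le6K$, and $|\Lambda_{jj}|\le2K$ for a column $j$ with a nonzero tail entry. At that entry, (4) then gives the contradiction $\rho\le9K$.

**Case $R=\emptyset$.** A tail entry cannot have magnitude $1$, because $k\ge r=\|X\|^2$. So column $j$ has at least two nonzeros. A tangent vector within this column gives $H_{jj}\ge0$.

**Case $|R|\ge3$.** Take $v\ne0$ supported on $R$ with $X^{\mathsf T}v=0$. Testing (4) with $V=vz^{\mathsf T}$ for all $z\in\mathbb R^2$ gives $H\succeq0$. Hence all entries of $H$ and $\Lambda$ have magnitude at most $K$.

**Case $|R|=2$.** This is the last case, since orthogonality excludes $|R|=1$. Write the restriction of $x_j$ to $R$ as $\alpha_ju_j$, where $u_1,u_2$ are orthonormal and, without loss of generality, $\alpha_1\ge\alpha_2>0$. Put $\beta_j\triangleq(1-\alpha_j^2)^{1/2}$. The matrices

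$$V_0=[\alpha_1u_2,\,-\alpha_2u_1],\qquad V_j=(u_j-\alpha_jx_j)e_j^{\mathsf T}\quad(j=1,2)$$

are tangent and lie in $\mathbb R^T$, and $\|V_j\|=\beta_j$. If $\alpha_j<1$, testing with $V_j$ gives $H_{jj}\ge0$. If $\alpha_j=1$, testing with $V_0$ gives $H_{jj}\ge-K$. Thus $|\Lambda_{jj}|\le2K$ for both columns.

If $\alpha_2^2\le\frac12$, test with $V_0/\alpha_1\pm V_2/\beta_2$. Its columns have squared norms $1$ and at most $2$, and inner product $\pm\beta_2$. Hence $2\beta_2|\Lambda_{12}|\le3K$.

If $\alpha_2^2>\frac12$, choose $i\in R$ with $X_{i1}X_{i2}\Lambda_{12}\le0$. This is possible because the two products $X_{i1}X_{i2}$ have opposite signs. Row $i$ has norm at least $\alpha_2$, so $|X_{il}|>\frac12$ for some $l$. Let $j$ be the other column. Multiplying entry $(i,j)$ of (4) by $\mathrm{sign}X_{ij}$ yields

$$\rho|Z_{ij}|+|X_{il}||\Lambda_{12}|\le C_f+|\Lambda_{jj}|\le3K.$$

So $|\Lambda_{12}|\le6K$ in both subcases. ∎

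### B.2 Proof of Theorem 5.2

Let $\bar X\triangleq[I_r;0]$ and $\delta\triangleq1/(10r)$. For $j<r$, name the entries

$$\alpha_j=X_{rj},\qquad a_j=X_{r+j,j},\qquad b_j=X_{r+j,r},\qquad t=X_{2r,r}.$$

Define $d\ge0$ by $d^2\triangleq\sum_{j<r}[(a_j-t^2)^2+(b_j+t^2)^2+\alpha_j^2]$, and set

$$f(X)\triangleq d^2+\delta^{-8}\|X-\bar X\|^8-\frac{\delta t^2}{\sqrt r}\Big(\sum_{j<r}\alpha_j-(r-\tfrac32)t^4\Big).$$

**Step 1: the penalized minimum is negative.** For small $s$, the matrix

$$\begin{bmatrix}(I_{r-1}-s^8\mathbf 1\mathbf 1^{\mathsf T})^{1/2}&0\\ s^4\mathbf 1^{\mathsf T}&1\\ s^2I_{r-1}&-s^2\mathbf 1\\ 0&s\end{bmatrix}$$

has orthogonal columns of norm $1+O(s^2)$. After normalization, $d=O(s^4)$, $\phi_0=O(s^8)$ and $f=-\frac{\delta}{2\sqrt r}s^6+O(s^8)$. Thus $\min_{\mathcal M}(f+\rho p)<0$ for every $\rho$.

**Step 2: a negative value determines the head.** Let $\rho\ge1/c_1$ and $f(X)+\rho p(X)<0$. Let $S$ be a head of $X$, and put $\tau\triangleq\phi_0(X)$. Then $t\ne0$, $\sum_j\alpha_j>(r-\frac32)t^4$, and

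$$d^2+\delta^{-8}\|X-\bar X\|^8+\tau<\delta t^2\|\alpha\|.\tag{5}$$

Since $\|\alpha\|\le\min(d,1)$, this gives $d<\delta t^2$, $\|X-\bar X\|<\delta$ and $\tau<\delta^2t^4$. The $3r-1$ entries $X_{11},\dots,X_{rr}$, $a_j$, $b_j$ and $t$ exceed $\tau$ in magnitude. They lie in $S$, which leaves $r-1$ further positions in $S$.

In $\langle x_j,x_r\rangle=0$, the terms involving a tail entry contribute at most $\tau<|a_jb_j|$. So $S$ must meet

$$P_j\triangleq\{(j,r)\}\cup\{(i,j):i\ne j,\ i\ne r+j\}.$$

These $r-1$ sets are disjoint, and they avoid the $3r-1$ positions above. Hence $S$ meets each of them exactly once.

If $(r,j)\in S$, then $|\alpha_jX_{rr}+a_jb_j|\le\tau$, which gives $|\alpha_j-t^4|\le4\delta t^4$. If some $(r,j)$ were outside $S$, we would have

$$\textstyle\sum_j\alpha_j\le(r-2)(1+4\delta)t^4+\tau<(r-\tfrac32)t^4,$$

a contradiction. So all $(r,j)$ lie in $S$. This determines $S$, and all its entries are nonzero.

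**Step 3: fill-in.** Now $\|\alpha\|\le2\sqrt r\,t^4$, so (5) gives $\tau\le t^6/8$. Let $j<l<r$. If $X_{jl}=X_{lj}=0$, then

$$\langle x_j,x_l\rangle\ge\alpha_j\alpha_l-(1+\delta)t^2\tau>0,$$

which is impossible. Each of the $\binom{r-1}2$ pairs therefore contributes a nonzero outside $S$. With Step 1, this proves (b).

It also shows that $f\ge0$ at all $k$-sparse points of $\mathcal M$. Since $f(\bar X)=0$, we have $f^\star=0$, and Step 1 proves (a). ∎

## C Proofs for Section 6

We construct a $k$-sparse $\bar X\in\mathcal M$ and a set $U$ of $q^3$ zero positions. Once these positions are released, their sum equals the square of a local coordinate. Moving along that coordinate improves the objective at first order and is penalized only at second order.

### C.1 The Construction

**Core matrices.** Split the columns into four sets $J_1,J_2,J_3,B$ of size $q$, and $r-4q\ge8$ other columns numbered $1,2,\dots$. Put $J\triangleq J_1\cup J_2\cup J_3$, and identify each $J_c$ with $\mathbb Z_q$.

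A *core matrix* $W$ has $3+q^2$ rows. Its first three rows assign a vector $v_l\in\mathbb R^3$ to each column $l$. The other rows, called *Latin rows*, are indexed by the triples $i=(l_1,l_2,l_3)\in J_1\times J_2\times J_3$ with sum zero. Row $i$ must vanish outside the columns $l_1,l_2,l_3$ and $B$. Two columns from different classes $J_c$ thus share exactly one Latin row. Let $U$ be the set of positions in Latin rows and columns of $B$.

The following pairs of columns are *active*.

(I) Each column in the upper line of this table, paired with each of its parents.

| column | 2 | 3 | 4 | 5 | 6 | in $J_1$ | in $J_2$ | in $J_3$ |
|---|---|---|---|---|---|---|---|---|
| parents | 1 | 1 | 2 | 3, 4 | 2, 4 | 6, 7 | 6, 8 | 3, 5 |

(II) Two columns from different classes $J_c$.

(III) A column in $J$ and a column in $B$.

A core matrix is *admissible* if all its active pairs are orthogonal.

**The base point.** Let $\mathbf a,\mathbf b,\mathbf c$ be an orthonormal basis of $\mathbb R^3$. Choose $\bar\omega_1,\bar\omega_2,\bar\omega_3\in\mathbf b^\perp$ of length $\sqrt2$ and sum zero, with $\bar\omega_3=\sqrt2\,\mathbf a$. Their pairwise inner products equal $-1$. Define $\bar W$ by

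$$\bar v_1=\mathbf a+\mathbf b,\quad\bar v_2=\bar v_3=\mathbf c,\quad\bar v_4=\mathbf a,\quad\bar v_5=\bar v_6=\mathbf b,\quad\bar v_7=\mathbf b\times\bar\omega_1,\quad\bar v_8=\mathbf b\times\bar\omega_2,$$

$$\bar v_l=\bar\omega_c\ \ (l\in J_c),\qquad\bar v_j=-\varepsilon\mathbf b\ \ (j\in B).$$

Any further numbered column gets the vector $\mathbf a$. Each Latin row has ones in its three columns of $J$, and zeros in $B$. The constant $\varepsilon\in(0,1)$ is fixed in Lemma C.3. We rotate the basis so that no $\bar v_l$ has a zero coordinate. The matrix $\bar W$ is admissible, and the off-diagonal entries of $\bar W^{\mathsf T}\bar W$ lie in $[-2,2]$.

**Completion.** Let $W$ be admissible and near $\bar W$, and put $\Gamma\triangleq W^{\mathsf T}W$. For each ordered inactive pair $(l,l')$ with $l\neq l'$, append two copies of each of the two rows

$$e_l^{\mathsf T}+(\pm\tfrac12-\tfrac18\Gamma_{ll'})\,e_{l'}^{\mathsf T}.$$

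All columns are now orthogonal. Let $\nu_l$ be their squared norms. Let $k_0=O(r^2)$ be the number of nonzeros at this stage when $W=\bar W$, and set $P\triangleq2k_0+1>\max_l\nu_l$. For each $l$, append $P$ *private rows* $\sqrt{1-\nu_l/P}\,e_l^{\mathsf T}$. Dividing by $\sqrt P$ gives a matrix $\mathcal E(W)\in\mathcal M$ that depends smoothly on $W$.

Set $\bar X\triangleq\mathcal E(\bar W)$, $S\triangleq\mathrm{supp}\,\bar X$, $k\triangleq|S|=k_0+rP$, and $T\triangleq S\cup U$. Then $n,k=O(r^3)$. Let $\mathcal N$ be a small neighborhood of $\bar X$ in $\mathcal M\cap\mathbb R^T$.

### C.2 Local Geometry

**Lemma C.1.**

**(a)** *The only $k$-sparse orthonormal bases of the range of $\bar X$ are its signed column permutations.*

**(b)** *$\mathbb R^T$ meets $\mathcal M$ transversally at $\bar X$, so $\mathcal N$ is a manifold.*

**(c)** *The map $X\mapsto XX^{\mathsf T}$ is an immersion on $\mathcal N$.*

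*Proof.* **Part (a).** If an orthogonal $Q$ is not a signed permutation, the private rows of $\bar XQ$ contain at least $P(r+1)>k$ nonzeros.

**Part (b).** Group the equations $X^{\mathsf T}X=I$ on $\mathbb R^T$ in the following order. Each group is assigned variables that occur in no earlier group.

1. The type (I) equations of a column $l$, in table order, are assigned $v_l$. The parent vectors are linearly independent.
2. The three type (II) equations of a Latin row are assigned its three entries in $J$. The Jacobian of $(xy,yz,xz)$ at $(1,1,1)$ is invertible.
3. The type (III) equations of a column $j\in B$ are assigned its core entries. The columns of $\bar W$ in $J$ are independent, since their Gram matrix is block diagonal with blocks $qI+2\mathbf 1\mathbf 1^{\mathsf T}$.
4. Each inactive pair is assigned one entry of its appended rows.
5. Each norm equation is assigned one private entry.

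The Jacobian is block triangular with surjective diagonal blocks, so it is surjective.

**Part (c).** A tangent vector in the kernel at $\bar X$ has the form $\bar X\Omega$ with $\Omega$ skew. If it lies in $\mathbb R^T$, the private rows force $\Omega=0$. ∎

For $j\in B$, let $m_j(X)$ be the sum of the Latin entries of column $j$, and put $m\triangleq\sum_{j\in B}m_j$. The *marginals* of an array on $U$ are the sums $\sum_{i\ni l}X_{ij}$, for $l\in J$ and $j\in B$. Let $d(X)$ be the array on $U$ with entries $X_{ij}-m_j(X)/q^2$.

**Lemma C.2.** *On $\mathcal N$, every marginal in column $j$ equals $m_j/q$. There are smooth coordinates $(\xi,d,y)$ on $\mathcal N$, centered at $\bar X$, where $d$ ranges over arrays with zero marginals. In these coordinates $m=\xi^2$, and each $m_j$ is $\xi^2$ times a smooth positive function.*

*Proof.* No appended row contains an active pair. So for $X\in\mathcal N$, the core $W$ of $\sqrt PX$ is admissible. Write $\hat v\triangleq v/\|v\|$.

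*Type (I).* Put $u\triangleq\hat v_1\times\hat v_2$. Since $v_2,v_3\perp v_1$, we have $\hat v_3=\cos\theta\,\hat v_2+\sin\theta\,u$ for a smooth function $\theta$ that vanishes at the base point.

The columns of a class have the same two parents. Hence $v_l=\lambda_l\omega_c$ for $l\in J_c$, with $\lambda_l>0$ and $\|\omega_c\|=\sqrt2$. We have $\omega_1,\omega_2\perp v_6$. The vector $\omega_3$ is a positive multiple of $w\triangleq\hat v_4-\langle\hat v_4,\hat v_3\rangle\hat v_3$, because $w\perp v_3,v_5$. Since $v_2,v_4,v_6$ are mutually orthogonal,

$$\langle w,\hat v_6\rangle=-\sin^2\theta\,\langle\hat v_4,u\rangle\langle\hat v_6,u\rangle .$$

At the base point $u=\pm(\mathbf a-\mathbf b)/\sqrt2$, so the last two factors have product $-\frac12$. Therefore

$$\langle\omega_3,\hat v_6\rangle=\theta^2\times(\text{a smooth positive function}).\tag{6}$$

*Type (II).* In a Latin row $i=(l_1,l_2,l_3)$, the positive numbers $\kappa_c\triangleq W_{il_c}/\lambda_{l_c}$ solve $\kappa_c\kappa_{c'}=-\langle\omega_c,\omega_{c'}\rangle$ for $c\ne c'$. The positive solution is unique, so it does not depend on $i$. Put $\zeta_c\triangleq\omega_c/\kappa_c$.

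*Type (III).* These equations now read

$$\textstyle\sum_{i\ni l}W_{ij}=-\langle\zeta_c,v_j\rangle\qquad(l\in J_c,\ j\in B).\tag{7}$$

Summing over $l\in J_c$ gives $\sqrt P\,m_j=-q\langle\zeta_c,v_j\rangle$ for each $c$. This proves the claim about marginals.

Choose smooth weights $p_c$ near $\frac13$, with sum $1$, such that $\sum_cp_c\zeta_c$ is a multiple of $\hat v_6$. They exist because the $\bar\omega_c$ form a triangle centered at the origin in $\mathbf b^\perp$. Averaging the three identities with these weights gives

$$\sqrt P\,m_j=-q\,p_3\langle\zeta_3,\hat v_6\rangle\langle\hat v_6,v_j\rangle .$$

Here $\langle\hat v_6,v_j\rangle$ is near $-\varepsilon$. By (6), $m_j/\theta^2$ extends to a smooth positive function. Define $\xi\triangleq\theta\sqrt{m/\theta^2}$.

It remains to show that $(\xi,d)$ is a submersion. Starting from $\bar W$, rotate $v_3$ by an angle $\theta$ about $v_1$. Solve (I) smoothly with all $\lambda_l=1$, and then solve (II). Let every $v_j$ with $j\in B$ be the vector of length $\varepsilon$, near $-\varepsilon\mathbf b$, that is normal to the affine plane through $\zeta_1,\zeta_2,\zeta_3$. Then (7) is solved by a constant array on $U$.

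This gives a smooth admissible curve $W(\theta)$. Along $\mathcal E(W(\theta))$ we have $d=0$ and $\xi'(0)\ne0$. On the other hand, adding any small array with zero marginals to $\bar W$ on $U$ preserves admissibility. So $d$ can be varied freely while $\xi=0$. ∎

By Lemma C.1(b), a neighborhood $\mathcal O$ of $\bar X$ in $\mathcal M$ has product coordinates $(\pi(X),X_{T^c})$, where $\pi$ is a smooth retraction onto $\mathcal N$. In particular, $\|X-\pi(X)\|=O(\|X_{T^c}\|_1)$.

**Lemma C.3.** *If $\varepsilon$ and then $\mathcal O$ are chosen small enough, every $X\in\mathcal O$ satisfies*

$$\phi_0(X)\ge\xi(\pi(X))^2+\tfrac15\|X_{T^c}\|_1.\tag{8}$$

*Proof.* By (6), the function $\frac q3\langle\hat v_6,\sum_{l\in J}v_l\rangle$ is $O(\theta^2)$ on the solution set of the type (I) equations. These equations have independent gradients. Since $\sum_{l\in J}\bar v_l=0$, there are multipliers $\mu_{ll'}$, independent of $\varepsilon$, such that at the base point

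$$\sum_{\text{(I)}}\mu_{ll'}\,\mathrm d\langle v_l,v_{l'}\rangle=\frac q3\sum_{l\in J}\langle\mathbf b,\mathrm dv_l\rangle .\tag{9}$$

Fix $\varepsilon$ with $3\varepsilon\max|\mu_{ll'}|\le\frac1{12}$. The quadratic form

$$Q(X)\triangleq\frac13\sum_{l\in J,\,j\in B}\langle x_l,x_j\rangle+\varepsilon\sum_{\text{(I)}}\mu_{ll'}\langle x_l,x_{l'}\rangle$$

vanishes on $\mathcal M$. So $N\triangleq\nabla Q(\sqrt P\bar X)$ is normal to $\mathcal M$ at $\bar X$. Its entries are as follows.

- On the first three rows, $N=0$, by (9) and $\sum_{l\in J}\bar v_l=0$.
- On $U$, $N=1$.
- On the rest of $S$, $N=0$, because no other row of $\bar X$ has nonzeros in both columns of a pair of type (I) or (III).
- Off $T$, the first sum contributes $0$ on Latin rows. It contributes at most $\frac23$ on appended rows, which have at most two entries, each of magnitude at most $1$. The second sum contributes at most $\frac1{12}$.

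Hence $|m(V)|\le\frac34\|V_{T^c}\|_1$ for every tangent vector $V$ at $\bar X$. By continuity, the partial derivatives of $m$ in the coordinates $X_{T^c}$ have magnitude at most $\frac45$ on $\mathcal O$. Thus $m(X)\ge m(\pi(X))-\frac45\|X_{T^c}\|_1$.

On $\mathcal O$ the head is $S$, so $\phi_0(X)=\|X_U\|_1+\|X_{T^c}\|_1\ge m(X)+\|X_{T^c}\|_1$. Together with $m=\xi^2$ on $\mathcal N$, this gives (8). ∎

### C.3 Proof of Theorem 6.1

Replacing $C$ by $C+I$ changes $f_C$ by a constant on $\mathcal M$. It therefore suffices to find a positive semidefinite $C_0$. Put $\bar C\triangleq\bar X\bar X^{\mathsf T}$.

**Localization.** By Lemma C.1(c), the restriction of $f_{\bar C}$ to $\mathcal N$ has zero gradient and positive definite Hessian at $\bar X$. Shrink $\mathcal N$ to a ball in the coordinates $(\xi,d,y)$, so that $f_C$ is strongly convex there for all $C$ near $\bar C$. Shrink $\mathcal O$ accordingly. The set $\{X\in\mathcal N:f_C(X)\le f_C(\bar X)\}$ shrinks to $\bar X$ as $C\to\bar C$.

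Any global minimizer of (1), or of $F_\gamma$ with $\rho\psi_\gamma(1)\ge1$, satisfies $f_C(X)+\phi_0(X)\le\frac12\|C-\bar C\|^2$. By compactness and Lemma C.1(a), it lies in $\mathcal O$ after a signed column permutation, provided $C$ is close enough to $\bar C$.

Fix a sufficiently small $\theta_0\ne0$, and set

$$X_0\triangleq\mathcal E(W(\theta_0)),\qquad C_0\triangleq X_0X_0^{\mathsf T}.$$

Then $X_0$ is the unique critical point of $f_{C_0}$ on $\mathcal N$. It has $\xi\ne0$ and $d=0$.

**Part (a).** Let $f=f_{C_0}$. The function $\Psi\triangleq f+\rho m=f+\rho\xi^2$ is strongly convex on $\mathcal N$. Let $X_\rho$ be its minimizer. Since $f(X_\rho)\le f(\bar X)$, this point is close to $\bar X$, uniformly in $\rho$. If $\xi(X_\rho)$ were zero, $X_\rho$ would be critical for $f$ and so would equal $X_0$. Hence $\xi(X_\rho)\ne0$.

Consider the group generated by the zero-sum translations of $J_1\times J_2\times J_3$ and the permutations of $B$. It acts on matrices by permuting columns together with the corresponding Latin and appended rows. It fixes $\bar X$ and $X_0$, preserves $T$, $f$ and $m$, and is transitive on $U$. By uniqueness, it fixes $X_\rho$.

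All entries of $X_\rho$ on $U$ therefore equal $\xi(X_\rho)^2/q^3>0$. It follows that $\|X_\rho\|_0=k+q^3$ and $F_0(X_\rho)=\Psi(X_\rho)$.

By (8), there is a constant $c$, independent of $\rho$, such that

$$F_0(X)\ge\Psi(\pi(X))+(\rho/5-c)\|X_{T^c}\|_1\qquad(X\in\mathcal O).$$

For $\rho>5c$, the point $X_\rho$ is thus the unique minimizer of $F_0$ on $\mathcal O$. Localization completes the proof.

**Part (b).** Choose $\mathcal C$ so small that, for $C\in\mathcal C$, the minimizer of $f_C$ on the slice $\{d=0\}$ still has $\xi\ne0$. On this slice $\phi_0=\xi^2$. The $k$-sparse points of $\mathcal O$ are exactly the points of $\mathcal N$ with $\xi=0$ and $d=0$.

Let $X^\star\in\mathcal O$ solve (1). Then $\partial_yf_C(X^\star)=0$. Since $X^\star$ does not minimize $f_C$ on the slice, $\partial_\xi f_C(X^\star)\ne0$. Changing $\xi$ by a small $s$ of the appropriate sign lowers $f_C$ by a positive multiple of $|s|$, while $\phi_\gamma\le\phi_0=s^2$. Hence $\min F_\gamma<f^\star$ for every $\rho$.

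Now let $X\in\mathcal O$ be a global minimizer of $F_\gamma$, and put $\tau\triangleq\phi_0(X)$. Then $0<\tau=O(1/\rho)$. Write $\pi(X)=(\xi,d,y)$ and $X'\triangleq(\xi,0,y)$. Since $\|d\|=O(\tau)$, we have $\|X-X'\|=O(\tau)$. The inequality $F_\gamma(X)\le F_\gamma(X')$ gives

$$\tau-\tfrac\gamma2\tau^2\le\xi^2+O(\tau/\rho).$$

For large $\rho$, this implies $\xi\ne0$ and $\tau\le(1+O(1/\rho))\xi^2$. By (8), $\|X-\pi(X)\|=O(\xi^2/\rho)$.

By Lemma C.2, every marginal of $\pi(X)$ is at least a positive constant times $\xi^2$. So every marginal of $X$ is positive for large $\rho$. The $q^2$ marginals indexed by $J_1\times B$ involve disjoint subsets of $U$. Hence $\|X\|_0\ge k+q^2$.

**Part (c).** By Lemma C.1(a) and compactness, there is a $c_0>0$ such that $f_C(X)\ge c_0$ whenever $\|X\|_0<k$ and $C$ is near $\bar C$. Set $\lambda\triangleq c_0/(k+1)$. We may take $\theta_0$ and $\mathcal C$ small enough that $f^\star<\lambda$.

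Any $X\in\mathcal M$ with $\|X\|_0\ne k$ then has $f_C(X)+\lambda\|X\|_0\ge\lambda(k+1)$. So the right-hand side in (c) equals $f^\star+\lambda k$. On the other hand,

$$\textstyle\sum_{i,j}\min(\upsilon|X_{ij}|,1)\le k+\upsilon\phi_0(X).$$

Part (b), with $\gamma=0$ and $\rho=\lambda\upsilon$, shows that the left-hand side is strictly smaller than $f^\star+\lambda k$. ∎
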